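\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\ps}{\textsf{PaymentScheme}_t^\delta}
\newcommand{\lp}{\textsf{LP}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vl}{\boldsymbol{\lambda}}

\title{\bf One Move Suffices: A Short Proof that Finding Payment Schemes is \textsf{P}-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Move Suffices}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A payment scheme charges the players of a game according to a noisy signal of
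its outcome, so as to make a prescribed pure strategy profile rational.
Schwartzbach's theorem states that, for finite games of perfect information,
finding an optimal scheme is equivalent to linear programming under logspace
reductions, and is therefore \PP-complete. We give a short proof. For the upper
bound, we read each constraint off a single path in the game tree. For the lower
bound, we let one player make one move, and encode the coefficients of a linear
program as biases of coins. The reduction is verified by one identity. It uses
no gadgets or infinite costs, and it works for every rational security margin
$\delta\geq0$ and every coalition bound $t\geq1$. It also shows that merely
deciding whether a suitable scheme exists is \PP-complete.
\end{abstract}

\section{Introduction}

A participant in a protocol can be discouraged from cheating by the threat of a
fine. Often, the party who collects the fine does not see how the protocol was
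played, and has only some noisy evidence to go by. Schwartzbach~\cite{Sch21}
models this situation by an extensive-form game whose leaves emit random
symbols. A \emph{payment scheme} specifies what each player pays for each
symbol. The designer wants the cheapest scheme that needs no outside money and
under which every deviation by at most $t$ players costs each of them at least
$\delta$.

The main complexity result of~\cite{Sch21} is that this task is \PP-complete for
games of perfect information. Its hardness proof simulates a linear program by
two players, one of whom selects an inequality that the other may then violate.
This suggests the following question.
\begin{quote}
\em Does the hardness of finding a payment scheme depend on any interaction
between the players?
\end{quote}
It does not, and removing the interaction leaves a proof of a few lines.

\subsection{Related Work}

\subsubsection{Payment Schemes.}
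The model, the theorem, and the plan of reducing to and from linear programming
are all from~\cite{Sch21}. That paper contains the only earlier proof we know
of, and our comparisons refer to its arXiv version. Its upper bound collects
constraints by a recursion that maintains the outcomes inducible by coalitions.
Its lower bound has a gadget for each inequality, and uses infinite costs to pin
unwanted payments to zero. Removing the infinite costs is sketched with the help
of a third player. The reduction is written out for $\delta=0$ and $t=1$. It
turns each row of the constraint matrix into a distribution by dividing by the
row sum, which requires care with signs: the row $(2,-1)$ has a positive sum but
does not normalize to a distribution.

\subsubsection{Complexity Theory.}
Linear programming is solvable in polynomial time by Khachiyan~\cite{Kha79}, and
is \PP-hard by Dobkin, Lipton and Reiss~\cite{DLR79}. The usual proof of
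hardness encodes the gates of a circuit by inequalities. It appears in
Greenlaw, Hoover and Ruzzo~\cite{GHR95}, and we include it for completeness.
Trevisan and Xhafa~\cite{TX98} show that hardness persists for programs with
nonnegative coefficients. We do not need their theorem, as our encoding accepts
both signs.

\subsubsection{Economics.}
A game with one player and one move is essentially the hidden-action model of
contract theory. There, it is classical that the payments implementing an action
are described by linear inequalities; see Grossman and Hart~\cite{GH83},
Hermalin and Katz~\cite{HK91}, and the survey~\cite{DFT26}. Our lower bound is a
converse: every system of linear inequalities arises in this way. It combines
two textbook devices, namely writing a real variable as a difference of
nonnegative variables, and representing a number in $[-1,1]$ as the bias of a
coin.

\subsection{Our Contributions}

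We give a new proof of the following result. As in~\cite{Sch21}, a game is an
explicit tree without chance moves, and the prescribed profile is pure. All
input numbers are rational.

\begin{theorem}[Informal]
For finite games of perfect information, computing an optimal payment scheme is
logspace-equivalent to linear programming and is \PP-complete. Hardness holds
already for deciding whether a scheme exists in a game with one player and one
move.
\end{theorem}

\noindent The first sentence is Theorem~1 of~\cite{Sch21}, and the second comes
for free from our proof. The idea is to let the honest move emit a
\emph{uniform} symbol. Incentives depend only on differences between emission
distributions, and a distribution can differ from the uniform one in either
direction. We can therefore write a row of an arbitrary matrix, suitably scaled,
directly into such a difference.

Section~\ref{sec:prelim} fixes notation and states the two classical results
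that we use. Section~\ref{sec:model} recalls the model, and
Section~\ref{sec:complexity} contains the proof. No result of~\cite{Sch21} is
used.

\setcounter{theorem}{0}

\section{Preliminaries and notation}\label{sec:prelim}

Boldface letters denote vectors and matrices, and vector inequalities are
entrywise. Input numbers are fractions written in binary, not necessarily in
lowest terms. A constant number of arithmetic operations and comparisons on such
numbers can be done in logarithmic space. A logspace reduction between
optimization problems consists of a logspace map on instances and a logspace map
that translates answers back.

An instance of \lp{} is
\begin{equation}\label{eq:lp}
  \min\{\vc^\top\vx \mid \A\vx\geq\vb,\ \vx\in\R^d\},
  \qquad \A\in\Q^{r\times d},\ \vb\in\Q^r,\ \vc\in\Q^d,\ d\geq 1.
\end{equation}
Equations and sign constraints can be included as rows of $\A$. Solving the
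instance means returning an optimal point, or reporting that it is infeasible or
unbounded. We rely on two results.
\begin{enumerate}
\item \lp{} can be solved in polynomial time~\cite{Kha79}; see
  also~\cite{Schrijver}.
\item Deciding whether a given Boolean circuit outputs $1$ on a given input is
  \PP-complete under logspace reductions~\cite{Lad75}. We may take all gates to
  be NAND gates, since a constant number of them simulates any gate of fan-in at
  most two.
\end{enumerate}

\subsection{Game Theory}

A finite \emph{game of perfect information} $G$ is a rooted tree in which each
internal node is owned by one of the players $P_1,\ldots,P_n$. The owner of a
node chooses the child at which play continues. If play ends in the leaf $\ell$,
then $P_i$ gets utility $u_{i\ell}$, and we write $\U=(u_{i\ell})$. Each node
$v$ is the root of a \emph{subgame}.

The \emph{honest profile} $s^*$ prescribes one child at each internal node. Let
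$h(v)$ be the leaf reached by following $s^*$ from $v$. For a coalition
$C\subseteq\{1,\ldots,n\}$, a leaf is \emph{$C$-inducible from $v$} if some
strategy of $C$ reaches it from $v$ with positive probability while the other
players follow $s^*$.

\section{Payment Schemes}\label{sec:model}

The definitions in this section are due to Schwartzbach~\cite{Sch21}.

\begin{definition}
An \emph{information structure} consists of a finite alphabet $\Sigma$ and a
matrix $\Ph=(\phi_{\sigma\ell})$ whose columns are probability distributions on
$\Sigma$. The leaf $\ell$ emits the symbol $\sigma$ with probability
$\phi_{\sigma\ell}$.
\end{definition}

\begin{definition}
A \emph{payment scheme} is a real matrix $\Lam=(\lambda_{i\sigma})$, where
$\lambda_{i\sigma}$ is the amount $P_i$ pays when $\sigma$ is emitted. It is
\emph{self-contained} if $\sum_{i}\lambda_{i\sigma}\geq0$ for all
$\sigma\in\Sigma$.
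\end{definition}

\noindent Under $\Lam$, the expected utility of $P_i$ in the leaf $\ell$ is
\begin{equation}\label{eq:utility}
  e_{i\ell}=u_{i\ell}-\sum_{\sigma\in\Sigma}\lambda_{i\sigma}\,\phi_{\sigma\ell}.
\end{equation}

\subsection{Game-Theoretic Security}

\begin{definition}\label{def:secure}
A scheme gives \emph{$\delta$-strong $t$-robust game-theoretic security} if
\begin{equation}\label{eq:secure}
  e_{i,h(v)}\geq e_{i\ell}+\delta
\end{equation}
for every node $v$, every coalition $C$ with $|C|\leq t$, every $i\in C$, and
every leaf $\ell\neq h(v)$ that is $C$-inducible from $v$. We then call the
scheme \emph{secure}.
\end{definition}

\noindent The condition $\ell\neq h(v)$ says that the coalition actually
deviates. It is implicit in~\cite{Sch21}: it has no effect for $\delta=0$, and
without it no scheme would be secure for $\delta>0$.

\section{Computational Complexity}\label{sec:complexity}

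Fix a rational $\delta\geq0$ and an integer $t\geq1$. The problem studied
in~\cite{Sch21} is the following.

\begin{framed}
\begin{center}$\ps$\end{center}
\noindent\textbf{Instance}: A finite game $G$ of perfect information with
utilities $\U$, an honest profile $s^*$, an information structure
$\langle\Sigma,\Ph\rangle$, and costs $w_{i\sigma}\in\Q\cup\{\infty\}$.

\smallskip
\noindent\textbf{Output}: A feasible scheme of minimum cost, or $\bot$ if no
scheme is feasible.
\end{framed}

\noindent Here, a scheme is \emph{feasible} if it is secure and self-contained,
and has $\lambda_{i\sigma}=0$ whenever $w_{i\sigma}=\infty$. Its \emph{cost} is
the sum of $w_{i\sigma}\lambda_{i\sigma}$ over the finite $w_{i\sigma}$. As for
\lp, we require a report if the cost is unbounded from below.

\begin{theorem}\label{thm:main}
For every rational $\delta\geq0$ and integer $t\geq1$, the problem $\ps$ is
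equivalent to \lp{} under logspace reductions. It is \PP-complete: it can be
solved in polynomial time, and deciding whether a feasible scheme exists is
\PP-hard under logspace reductions. Hardness holds for any fixed number $n\geq1$
of players, even if the game has a single internal node and all costs are
finite.
\end{theorem}

\noindent We give the two reductions and then deduce the theorem.

\subsection{Upper Bound: Reduction to LP}

\begin{proposition}\label{prop:upper}
There is a logspace reduction from $\ps$ to \lp.
\end{proposition}

\begin{proof}
For a leaf $\ell$ in the subgame at $v$, let $D(v,\ell)$ be the set of players
who make a move other than that of $s^*$ on the path from $v$ to $\ell$. This
set is empty exactly when $\ell=h(v)$. Moreover, $\ell$ is $C$-inducible from
$v$ exactly when $D(v,\ell)\subseteq C$, since the members of $C$ are free to
follow the path, and any other player follows it only where it agrees with
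$s^*$. Hence, Definition~\ref{def:secure} imposes \eqref{eq:secure} on the
triple $(v,\ell,i)$ if and only if
\begin{equation}\label{eq:triple}
  D(v,\ell)\neq\emptyset \quad\text{and}\quad |D(v,\ell)\cup\{i\}|\leq t.
\end{equation}
By \eqref{eq:utility}, the feasible schemes are thus the solutions to
\begin{align*}
  \sum_{\sigma}(\phi_{\sigma\ell}-\phi_{\sigma,h(v)})\,\lambda_{i\sigma}
     &\geq \delta+u_{i\ell}-u_{i,h(v)}
     &&\text{for $(v,\ell,i)$ satisfying \eqref{eq:triple}},\\
  \sum_i\lambda_{i\sigma}&\geq0 &&\text{for $\sigma\in\Sigma$},\\
  \lambda_{i\sigma}&=0 &&\text{if $w_{i\sigma}=\infty$}.
\end{align*}
The cost is linear, so this is an instance of \lp. To print it in logarithmic
space, loop over the triples. Find $h(v)$ by walking down from $v$. Test
\eqref{eq:triple} by walking up from $\ell$ to $v$ once for each player, and
counting the players who deviate.\qed
\end{proof}

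\subsection{Lower Bound: Reduction from LP}

\begin{proposition}\label{prop:lower}
For each fixed $n\geq1$, there is a logspace reduction from \lp{} to $\ps$ that
produces an $n$-player game with one internal node and finite costs. The linear
program is feasible if and only if there is a feasible scheme.
\end{proposition}

\begin{proof}
Take an instance \eqref{eq:lp}, and let $\va_1,\ldots,\va_r$ be the rows of
$\A$. After dividing $\A$ and $\vb$ by $\max\{1,\max_{j,k}|a_{jk}|\}$, we may
assume that all $|a_{jk}|\leq1$. Put $\va_0=\mathbf{0}$.

First let $n=1$, and drop the player index. The player picks one of the leaves
$0,1,\ldots,r$, and the honest choice is $0$. The leaf $j$ draws
$k\in\{1,\ldots,d\}$ uniformly, tosses a $\pm1$ coin with mean $a_{jk}$, and
emits $k$ together with the sign. We write the $2d$ symbols as $k^+$ and $k^-$.
The emission probabilities, utilities and costs are
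\[
  \phi_{k^\pm,j}=\frac{1\pm a_{jk}}{2d},\qquad
  u_0=0,\quad u_j=\frac{b_j}{2d}-\delta\ \ (j\geq1),\qquad
  w_{k^\pm}=\pm c_k .
\]
A scheme is a pair $\vl^+,\vl^-\in\R^d$, listing the payments for the symbols
$k^+$ and $k^-$, respectively. Set $\vx=\vl^+-\vl^-$. The scheme has cost
$\vc^\top\vx$, and the expected payment in the leaf $j$ is
$\bigl(\mathbf{1}^\top(\vl^++\vl^-)+\va_j^\top\vx\bigr)/(2d)$. The first term
does not depend on $j$, so
\begin{equation}\label{eq:key}
  e_0-e_j-\delta=\frac{\va_j^\top\vx-b_j}{2d}\qquad(j=1,\ldots,r).
\end{equation}
Thus, the scheme is secure if and only if $\A\vx\geq\vb$. It is self-contained
if and only if $\vl^+,\vl^-\geq\mathbf{0}$, and every $\vx$ is the difference of
two such vectors. It follows that $(\vl^+,\vl^-)\mapsto\vx$ maps the feasible
schemes \emph{onto} the feasible points of \eqref{eq:lp}, and preserves the
cost. In particular, either problem is infeasible or unbounded exactly when the
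other is, and optimal schemes map to optimal points.

For $n>1$, add players who never move, have the same utilities as $P_1$, and
have zero costs. Read $\vx$ from the payments of $P_1$. Security for $C=\{1\}$
still forces $\A\vx\geq\vb$. Conversely, given such an $\vx$, charge every
player the same nonnegative $\vl^+,\vl^-$ with difference $\vx$. Then
\eqref{eq:key} holds for all players, and the scheme is feasible with cost
$\vc^\top\vx$.

Finally, the scaling factor is found by scanning $\A$ with two pointers. After
that, each number in the instance, and each entry of $\vx$, takes a constant
number of arithmetic operations. So both maps use logarithmic space.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Propositions~\ref{prop:upper} and~\ref{prop:lower} give the equivalence with
\lp, and Khachiyan's theorem then gives a polynomial-time algorithm. For
hardness, we recall the standard reduction from circuits to linear
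inequalities~\cite{GHR95}. Given a NAND circuit and its input, introduce a
variable $x_g$ for each node $g$. Set the input variables equal to the input
bits, and for each gate $g=\mathrm{NAND}(p,q)$ require
\[
  x_g\leq1,\qquad x_g\geq1-x_p,\qquad x_g\geq1-x_q,\qquad x_g\leq2-x_p-x_q.
\]
For $x_p,x_q\in\{0,1\}$, the only solution is $x_g=1-x_px_q$. By induction, the
only solution of the whole system is the evaluation of the circuit. After adding
$x_{\mathrm{out}}\geq1$ for the output node, the system is feasible if and only
if the circuit outputs $1$. It can be printed gate by gate in logarithmic space,
and we apply Proposition~\ref{prop:lower} to it with $\vc=\mathbf{0}$.\qed

\paragraph{Other costs.}
As long as the costs are finite, they have no effect on which schemes are
feasible. The problem therefore remains \PP-hard for any other finite costs
computable in logspace, such as $w_{i\sigma}=1$. It also remains \PP-hard if
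any feasible scheme, however expensive, is accepted as an answer.

\section{Conclusion and Future Work}

We have seen that the choice of a single player between an honest move and a
list of deviations already expresses every linear program. Further players and
further moves only contribute more linear constraints, each of which is
determined by a path in the tree and a player.

Schwartzbach~\cite{Sch21} conjectures that the problem is \textsf{PPAD}-hard for
games of imperfect information. Here the choice of definition matters. Suppose
that Definition~\ref{def:secure} is applied as it stands to games of perfect
recall without chance moves, with $s^*$ pure and $v$ ranging over the roots of
subgames. A path then meets each information set at most once, so a coalition is
still free to follow it. Condition~\eqref{eq:triple} therefore still describes
the constraints, and the problem can be solved in polynomial time. This argument
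does not cover mixed honest profiles or notions of security that involve
beliefs, and it would be interesting to settle the conjecture for those.

\end{document}
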